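\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\negl}{e^{-\Omega(s)}}
\allowdisplaybreaks

\begin{document}

\title{On the Optimal Security of Combinatorial All-or-nothing Transforms for Long Messages with Padded Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An all-or-nothing transform (AONT) is meant to hide each of its $s$ inputs from an adversary who lacks one of its $s$ outputs. For independent inputs, Gu, Akao, Esfahani, Miao and Sakurai bounded the equivocation that a combinatorial AONT provides. For a long non-uniform message, their bounds say only that it lies between zero and the entropy of one input.

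This paper determines the optimum for long messages whose blocks have enough unused symbols. Let the inputs be independent, with identical or periodically repeating distributions on a fixed alphabet, and let $p$ be the largest probability of a symbol. As $s\to\infty$, every combinatorial $(1,s,v)$-AONT has equivocation at most $\log\lfloor 1/p\rfloor+o(1)$. Linear AONTs have equivocation tending to zero whenever one of the distributions has a unique most likely symbol. Our main result is that nonlinear AONTs attain $\log\lfloor 1/p\rfloor$ in the limit, for every missing output, provided that $1/p$ is not an integer and $v$ is a power of two exceeding the support size by a suitable polynomial factor in $1/p$. The latter condition amounts to padding each block with $O(1+\log(1/p))$ zero bits. The proof is non-explicit. It rests on a completion theorem for partial AONTs in which the alphabet size does not depend on $s$.
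\end{abstract}

\section{Introduction}

Rivest~\cite{Rivest} proposed all-or-nothing transforms (AONTs) in order to make an attacker recover every block of an encoded message before learning about any block of the original. An AONT is a public bijection from inputs $x=(x_1,\ldots,x_s)$ to outputs $y=(y_1,\ldots,y_s)$. Since it multiplies the attacker's work by the number of blocks, it is most useful for long messages. Stinson~\cite{Stinson} gave an unconditionally secure version, and D'Arco, Esfahani and Stinson~\cite{DES} extended it to $t$ missing outputs.

Throughout, logarithms are binary, $[s]=\{1,\ldots,s\}$, $e_j$ is the $j$th unit vector, and $y_{-j}$ is $y$ without its $j$th entry. We write $\negl$ for a non-negative quantity that is at most $e^{-cs}$ for all large $s$, where $c>0$ and the threshold depend only on the parameters held fixed.

\subsection{Combinatorial AONT}

\begin{definition}\label{def-aont}
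Let $\Gamma$ be an alphabet of size $v$. A \emph{combinatorial $(1,s,v)$-AONT}, or briefly an \emph{AONT of order $v$}, is a set of $v^s$ rows $(x,y)\in\Gamma^s\times\Gamma^s$ in which each of the $s$-tuples
\begin{align}\label{eq-faces}
x,\qquad y,\qquad (x_i,y_{-j})\quad (i,j\in[s])
\end{align}
determines the row.
\end{definition}

Equivalently, each tuple in \eqref{eq-faces} takes every value exactly once. Renaming the symbols of a column preserves this property, so the $2s$ columns may have different alphabets of size $v$. Definition~\ref{def-aont} is the case $t=1$ of a combinatorial $(t,s,v)$-AONT. It is the only fixed $t$ relevant to long messages, because $s$ is bounded once $t\ge2$ and $v\ge 2$ are fixed~\cite{EGS}.

Let $X$ be a random input to an AONT $A$, and let $Y$ be the output. As $(X_i,Y_{-j})$ determines $X$, the \emph{equivocation}
\[
E_j(A)=H(X_i|Y_{-j})=H(X|Y_{-j})
\]
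does not depend on $i$. Esfahani and Stinson~\cite{ES} proved that, among priors of full support, only the uniform one gives perfect security. They asked how much is leaked otherwise. Gu, Akao, Esfahani, Miao and Sakurai obtained the following bounds, stated here for $t=1$.

\begin{theorem}[\cite{Gu}]\label{thm-gu}
If $X_1,\ldots,X_s$ are independent, then every AONT $A$ of order $v$ satisfies
\[
\max\Big\{0,\ \sum_{i=1}^sH(X_i)-(s-1)\log v\Big\}\le E_j(A)\le\min_{i\in[s]}H(X_i).
\]
\end{theorem}

The two bounds agree when at most one input is non-uniform. For a long message from a biased source, however, the lower bound is zero. Thus Theorem~\ref{thm-gu} allows both that every AONT reveals the whole message and that some AONT reveals almost nothing about any single input. This leads to the following problem. Its last part is a case of a question raised in the conclusion of~\cite{Gu}.

\begin{problem}\label{prob}
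Fix the alphabet and the source. How much equivocation can a combinatorial AONT retain as $s\to\infty$? How much can a linear one retain?
\end{problem}

\subsection{AONT for long messages}

Fix distributions $P_1,\ldots,P_r$ on $\Gamma$, and let $I_\ell=\{i\in[s]:i\equiv\ell \pmod r\}$. Under the corresponding \emph{periodic prior}, the inputs are independent and $X_i$ has distribution $P_\ell$ for $i\in I_\ell$. The case $r=1$ is that of identically distributed inputs. Put
\[
p=\max_{\ell,a}P_\ell(a),\qquad m=\max_\ell|\mathrm{supp}\,P_\ell|.
\]
Our main result is as follows.

\begin{theorem}\label{thm-main}
There is an absolute constant $C$ such that the following hold for every fixed alphabet of size $v$ and every fixed periodic prior on it.
\begin{enumerate}
\item[(1)] Every AONT $A$ of order $v$ satisfies $E_j(A)\le\log\lfloor1/p\rfloor+\negl$ for all $j$.
\item[(2)] Let $k$ be an integer with $2\le k<1/p$, and let $v\ge mk^C$ be a power of two. Then for all large $s$ there is an AONT $A$ of order $v$ with $E_j(A)\ge\log k-\negl$ for all $j$.
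\end{enumerate}
In particular, if $1/p$ is not an integer and $v\ge\max\{4,mp^{-C}\}$ is a power of two, then
\begin{align}\label{eq-capacity}
\lim_{s\to\infty}\ \max_A\ \min_{i,j\in[s]}H(X_i|Y_{-j})=\log\lfloor1/p\rfloor .
\end{align}
\end{theorem}

The optimum is therefore governed by the min-entropy $\log(1/p)$, not by the Shannon entropy of Theorem~\ref{thm-gu}, and it is a step function of $p$. Every source of binary blocks meets the condition on $v$ after $O(1+\log(1/p))$ zero bits are appended to each block. The padding per block does not grow with $s$. Unlike the randomized AONTs of~\cite{ES}, the encoder uses no random bits.

Two further results complement Theorem~\ref{thm-main}. First, if some $P_\ell$ has a unique most likely symbol, then linear AONTs have exponentially small equivocation (Theorem~\ref{thm-linear}). The same is then true of all AONTs of order $3$, so \eqref{eq-capacity} does need a hypothesis on $v$. Second, if $v$ is a power of two exceeding a fixed power of the support size, then the transform can be chosen without knowing the probabilities (Theorem~\ref{thm-universal}). That theorem also gives a lower bound for exchangeable, possibly dependent, inputs.

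\subsection{Partial AONT}

\begin{definition}
A \emph{partial AONT} is any finite set of rows $(x,y)$ in which each tuple in \eqref{eq-faces} determines the row. In other words, distinct rows have distinct inputs and distinct outputs, and if their outputs differ in exactly one position, then their inputs differ in all positions.
\end{definition}

To prove Theorem~\ref{thm-main}, we arrange almost all typical messages in a partial AONT and then complete it. An AONT is a system of $s$ Latin hypercubes of dimension $s$ that jointly form a bijection. The difficulty is to complete such a system over an alphabet that stays bounded as $s$ grows. Theorem~\ref{thm-embed} does this for every partial AONT with $s\ge160$.

Embedding problems of this kind go back to Evans~\cite{Evans}, Cruse~\cite{Cruse} and Lindner~\cite{Lindner}. For $s=2$ an AONT is a pair of orthogonal Latin squares, and Donovan and Yaz{\i}c{\i}~\cite{DY} found embeddings of polynomial order. Potapov~\cite{Potapov} embedded arbitrary codes in MDS codes, over alphabets that grow with the length. We use two tools that appear in~\cite{Potapov}, the generalized product and the switching of subcodes. The plan of first installing an auxiliary configuration and then switching it to the desired one is modelled on the cascades of Keevash~\cite{Keevash}.

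Section~\ref{sec-upper} proves the upper bounds for general and linear AONTs. Section~\ref{sec-embed} proves the embedding theorem, and Section~\ref{sec-lower} uses it to construct optimal AONTs. Section~\ref{sec-conclusion} lists what remains open.

\section{Upper bounds for AONT with independent inputs}\label{sec-upper}

This section treats arbitrary AONTs first and linear AONTs afterwards. No padding is assumed.

\subsection{A general bound for combinatorial AONT}

\begin{proof}[Proof of Theorem~\ref{thm-main}(1)]
Let $k=\lfloor1/p\rfloor$, so that $p>1/(k+1)$, and choose $\ell$ and $a$ with $P_\ell(a)=p$. Call an input \emph{heavy} if it has the symbol $a$ in more than $|I_\ell|/(k+1)$ positions of $I_\ell$. By Hoeffding's inequality, $X$ fails to be heavy with probability $\varepsilon=\negl$.

Among the $v$ rows with a given $y_{-j}$, each input position carries $a$ exactly once. Hence at most $k$ of these rows have a heavy input. Conditioning on whether $X$ is heavy gives
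\[
H(X|Y_{-j})\le h(\varepsilon)+\log k+\varepsilon\log v=\log k+\negl,
\]
where $h$ is the binary entropy function.
\end{proof}

\subsection{Linear AONT}

Call an AONT \emph{affine} if, after renaming the symbols in each column, $\Gamma$ is an abelian group and the rows satisfy $x=\psi(y)+b$, for an automorphism $\psi$ of $\Gamma^s$ and a fixed vector $b$. This includes all linear AONTs over finite fields.

\begin{theorem}\label{thm-linear}
Consider a periodic prior in which the two largest values $p',p''$ of some $P_\ell$ satisfy $p'>p''$. Put $\rho=1-\frac12(\sqrt{p'}-\sqrt{p''})^2<1$. Then every affine AONT $A$ of order $v$ satisfies
\[
E_j(A)\le 2(v-1)\rho^{\lfloor s/r\rfloor}\log e\qquad\text{for all }j.
\]
Moreover, every AONT of order $3$ is affine.
\end{theorem}

\begin{proof}
Let $P$ be the distribution of $X$. The other inputs with the same $y_{-j}$ as $x$ are $x+d_\lambda$, where $d_\lambda=\psi(\lambda e_j)$ and $\lambda\in\Gamma\setminus\{0\}$. By Definition~\ref{def-aont}, $d_\lambda$ has no zero entry. Since $\ln(1+\sum a_\lambda)\le2\ln(1+\sum\sqrt{a_\lambda})\le2\sum\sqrt{a_\lambda}$ for $a_\lambda\ge0$, we have
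\begin{align*}
H(X|Y_{-j})&=\mathbb E\log\Big(1+\sum_{\lambda\ne0}\frac{P(X+d_\lambda)}{P(X)}\Big)\\
&\le2\log e\sum_{\lambda\ne0}\prod_{i=1}^s\sum_{a\in\Gamma}\sqrt{\Pr[X_i=a]\Pr[X_i=a+d_{\lambda,i}]}.
\end{align*}
The $i$th factor equals $1-\frac12\sum_a\big(\sqrt{\Pr[X_i=a]}-\sqrt{\Pr[X_i=a+d_{\lambda,i}]}\big)^2\le1$. For $i\in I_\ell$, the term of the most likely symbol shows that it is at most $\rho$. This proves the bound.

Now let $\Gamma=\mathbb F_3$, and write $x_i$ as a polynomial in $y$ of degree at most $2$ in each variable. When only $y_j$ varies, $x_i$ is a permutation of $\mathbb F_3$, hence an affine function of $y_j$ with non-zero slope. So the polynomial has degree at most $1$ in each variable, and the coefficient of $y_j$ is a nowhere-zero function of the other variables. This coefficient is affine in each of them, and a non-constant affine function on $\mathbb F_3$ has a zero. The coefficient is therefore constant, and $x$ is an affine function of $y$.
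\end{proof}

\begin{example}
Let $r=2$, $P_1=(\frac14,\frac18,\frac58)$ and $P_2=(\frac13,\frac16,\frac12)$. For $s=2$, an example in~\cite{Gu} has equivocation about $1.2$ bits. Here $p>1/2$, so as $s\to\infty$ the equivocation of every AONT of any fixed order tends to zero.
\end{example}

\section{Embedding partial AONT}\label{sec-embed}

A set of rows \emph{embeds in order $v$} if, after an injective renaming of the symbols in each column, it is contained in an AONT of order $v$. Since symbols can be permuted, every injective renaming into an alphabet of size $v$ then works. In this section we establish the following theorem.

\begin{theorem}\label{thm-embed}
Let $C_0=3000$, $s\ge160$ and $n\ge2$. Every partial AONT with at most $n$ symbols in each column embeds in order $v$ for every power of two $v\ge n^{C_0}$.
\end{theorem}

\subsection{Two general lemmas}

Call a vector or matrix \emph{zero-free} if it has no zero entry. If $N$ is an invertible zero-free $s\times s$ matrix over $\mathbb F_q$, then the rows $(Ny,y)$ form an AONT of order $q$, see~\cite{Stinson}. For a power of two $q\ge4$, an example is the matrix $G$ given by
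\[
(Gy)_i=\alpha y_i+\sum_{j=1}^sy_j,\qquad \alpha\in\mathbb F_q\setminus\{0,1\},
\]
whose determinant is $\alpha^{s-1}(\alpha+s)\ne0$.

A \emph{symbol map} on a set of rows is a map obtained by applying one function to the entries of each column. Different columns may use different functions. Its \emph{fibres} are the preimages of single rows. Part (1) of the next lemma is the generalized product of~\cite[Proposition 6]{Potapov}, stated for AONTs.

\begin{lemma}\label{lem-layer}
Let $A$ be an AONT of order $v_1$, and let $v_2\ge4$ be a power of two.
\begin{enumerate}
\item[(1)] For each $a\in A$, let $B_a$ be an AONT on the alphabet $[v_2]$. Pairing each $a\in A$ entry by entry with each $b\in B_a$ gives an AONT of order $v_1v_2$.
\item[(2)] Let $W$ be a set of rows with at most $v_2$ symbols in each column. Suppose that there is a symbol map $\theta:W\to A$ each of whose fibres embeds in order $v_2$. Then $W$ embeds in order $v_1v_2$. This applies in particular when $\theta$ is injective on $W$.
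\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are $(v_1v_2)^s$ rows. A tuple in \eqref{eq-faces} determines first $a$ and then $b\in B_a$.

(2) Fix an injective renaming $\nu$ of the symbols in each column of $W$ into $[v_2]$. For each $a\in A$, choose an AONT $B_a$ on $[v_2]$ containing $\nu(\theta^{-1}(a))$. Then $(\theta,\nu)$ is an injective renaming that takes $W$ into the AONT of (1). Finally, a single row always embeds in order $v_2$.
\end{proof}

By (1), a set that embeds in order $v$ also embeds in order $2^av$ for every $a\ge2$.

Divide $[s]$ into the \emph{pairs} $\{1,2\},\{3,4\},\ldots$, with a final singleton if $s$ is odd. The pairs and the singleton are called \emph{cells}.

\begin{lemma}\label{lem-matrix}
For every prime power $q\ge2^{33}$, there is a zero-free $s\times s$ matrix $M$ over $\mathbb F_q$ with the following properties. The two rows in each pair are equal. Every submatrix that has at most $s/16$ columns, and whose rows meet at least $s/8$ cells, has linearly independent columns.
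\end{lemma}

\begin{proof}
For each cell, choose a zero-free row uniformly and independently. Such a row is orthogonal to a given non-zero vector with probability at most $1/(q-1)$. There are at most $2^sq^{s/16}$ vectors of weight at most $s/16$, and at most $2^s$ sets of cells. Hence the second property fails with probability at most $\big(4q^{1/16}(q-1)^{-1/8}\big)^s<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-embed}}

The idea is to replace each row by a small AONT whose rows all contain many new symbols. The new symbols carry linear checks on the original row, and these checks make Lemma~\ref{lem-layer} applicable.

\begin{proof}[Proof of Theorem~\ref{thm-embed}]
Let $R$ be the partial AONT. Let $q$ be the least power of two with $q\ge\max\{n,2^{33}\}$, so that $q\le n^{33}$. Regard the symbols of $R$ as elements of $F=\mathbb F_q$. It suffices to embed $R$ in order $q^{85}$, because $4q^{85}\le n^{C_0}$.

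\emph{Step 1: labels.} Take $M$ from Lemma~\ref{lem-matrix}. Partition $[s]$ into $20$ blocks $B$ of size at most $\lceil s/20\rceil$. Since $s\ge160$, we have $|B|+1\le s/16$. For $w\in F^s$, let $w^B$ be $w$ with the entries outside $B$ replaced by zero. For $z=(x,y)\in R$, put $h_B=\sum_{j\in B}y_j$ and define
\[
\lambda_i(z)=\Big(x_i,\ y_i,\ \big(h_B,\,(My^B)_i,\,(Mx^B)_i\big)_{B}\Big)\in F^{62}\qquad(i\in[s]).
\]
For $u=(\xi,\eta)\in F^s\times F^s$, let $z[u]$ be the row whose $i$th input and $j$th output are, respectively,
\[
\begin{cases}x_i&\text{if }\xi_i=0,\\(\xi_i,\lambda_i(z))&\text{if }\xi_i\ne0,\end{cases}
\qquad\qquad
\begin{cases}y_j&\text{if }\eta_j=0,\\(\eta_j,\lambda_j(z))&\text{if }\eta_j\ne0.\end{cases}
\]
These rows use at most $q^{63}$ symbols in each column. Both $z[u]\mapsto z$ and $z[u]\mapsto u$ are symbol maps, and $z[0]=z$.

\emph{Step 2: switching.} Choose a zero-free $d\in F^s$ in which no value occurs more than $s/12$ times, for instance by repeating $15$ non-zero values cyclically. Define two AONTs of order $q$ by
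\[
\Omega^+=\{(G\eta,\eta):\eta\in F^s\},\qquad \Omega^-=\{(G\eta+d,\eta):\eta\in F^s\},
\]
and put $R^{\pm}=\{z[u]:z\in R,\ u\in\Omega^\pm\}$. As $0\in\Omega^+$, we have $R\subseteq R^+$.

For fixed $z$, the map $u\mapsto z[u]$ renames the symbols in each column injectively. So $\{z[u]:u\in\Omega^+\}$ and $\{z[u]:u\in\Omega^-\}$ are AONTs on the same column alphabets. Also, different $z$ give disjoint sets. Hence each tuple in \eqref{eq-faces} takes the same multiset of values on $R^+$ as on $R^-$. If an AONT contains $R^-$, then replacing $R^-$ by $R^+$ therefore gives an AONT containing $R$. It remains to embed $R^-$.

The symbol map $z[u]\mapsto u$ takes $R^-$ into $\Omega^-$, with fibres $W_u=\{z[u]:z\in R\}$. By Lemma~\ref{lem-layer}(2), it suffices to show that
\begin{align}\label{eq-claim}
W_u\text{ embeds in order }q^{84}\text{ for every }u=(\xi,\eta)\in\Omega^-.
\end{align}
Fix $u$, and let $L_x=\{i:\xi_i\ne0\}$ and $L_y=\{j:\eta_j\ne0\}$. These index the input and output columns of $W_u$ that carry labels. If $\xi_i=\eta_i=0$, then $d_i=-\sum_j\eta_j$, which holds for at most $s/12$ indices $i$. Thus $|L_x|+|L_y|\ge11s/12$, and one of the three cases below applies.

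\emph{Step 3: the case $\eta=0$.} Here $\xi=d$, so every input carries a label, and $\lambda_i(z)$ determines $(Gy)_i=\alpha y_i+\sum_Bh_B$. Hence $z[u]\mapsto(Gy,y)$ is a symbol map from $W_u$ into $\Omega^+$. It is injective because $y$ determines $z$. So $W_u$ embeds in order $q\cdot q^{63}$, which gives \eqref{eq-claim}.

\emph{Step 4: the case $\eta\ne0$ and $|L_x|\ge s/4$.} Fix $j_0\in L_y$. For each block $B$ we construct an invertible zero-free matrix $N_B$. For $j\in B\cup\{j_0\}$, let its $(i,j)$ entry be $M_{ij}$ if $i\in L_x$, and $1$ otherwise. These columns are independent by Lemma~\ref{lem-matrix}, since $L_x$ meets at least $s/8$ cells. Zero-free vectors span $F^s$, so the remaining columns can be chosen as required.

Put $\tilde y=y^B-h_Be_{j_0}$. This vector is supported on $B\cup\{j_0\}$, and its entries sum to zero. Therefore
\[
(N_B\tilde y)_i=\begin{cases}(My^B)_i-h_BM_{ij_0}&\text{if }i\in L_x,\\0&\text{if }i\notin L_x.\end{cases}
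\]
This is a function of the $i$th input of $z[u]$. Likewise $\tilde y_j$ is a function of the $j$th output, because output $j_0$ carries a label. So $z[u]\mapsto(N_B\tilde y,\tilde y)$ is a symbol map into an AONT of order $q$. By Lemma~\ref{lem-layer}(1), the $20$ maps combine into a symbol map $\theta$ into an AONT of order $q^{20}$. Its value determines $y_{-j_0}$.

On a fibre of $\theta$, the vector $y_{-j_0}$ is constant. As $R$ is a partial AONT, each $x_i$ determines $y_{j_0}$ there, and $y_{j_0}$ determines $z$. Hence
\[
z[u]\mapsto(y_{j_0}Ge_{j_0},\ y_{j_0}e_{j_0})
\]
is an injective symbol map from the fibre into $\Omega^+$. By Lemma~\ref{lem-layer}(2), each fibre embeds in order $q^{64}$, and so $W_u$ embeds in order $q^{84}$.

\emph{Step 5: the case $|L_y|\ge2s/3$.} Now $L_y$ contains at least $\lfloor s/2\rfloor-s/3\ge s/8$ pairs. Fix a block $B$. Let $K$ consist of the columns of $M$ indexed by $B$, with the rows outside $L_y$ replaced by zero. By Lemma~\ref{lem-matrix}, the rows of $K$ in the pairs contained in $L_y$ span $F^B$. We first show the following.
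\begin{itemize}
\item[$(*)$] Given $t\in F^B$ and sets $D_1,\ldots,D_s\subseteq F$ of size at most $2$, there is a row vector $w$ with $wK=t$ and $w_j\notin D_j$ for all $j$.
\end{itemize}
Indeed, choose $w_j\notin D_j$ arbitrarily outside the pairs contained in $L_y$. For such a pair $\{j,j+1\}$, the product $wK$ depends only on $w_j+w_{j+1}$. By the spanning property, these sums can be chosen so that $wK=t$. Since $q>4$, each sum can be split into two admissible values. This proves $(*)$.

The space $V=\{w:wK=0\}$ has dimension $s-|B|$. Given $w'\in V$, apply $(*)$ with $t=0$ and $D_j=\{0,w'_j\}$. This expresses $w'=w+(w'-w)$ as a sum of two zero-free vectors of $V$. So $V$ has a zero-free basis. Use it as the rows of a matrix $N_B$ indexed by $[s]\setminus B$. For $i\in B$, use $(*)$ to choose a zero-free $i$th row $w$ with $wK=e_i\in F^B$. These further rows are independent modulo $V$, so $N_B$ is invertible and zero-free.

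Let $\tilde y=K(x_i)_{i\in B}$. Then $N_B\tilde y=x^B$. Moreover, $\tilde y_j$ equals $(Mx^B)_j$ for $j\in L_y$ and is zero otherwise. Hence $z[u]\mapsto(x^B,\tilde y)$ is a symbol map into an AONT of order $q$. The $20$ maps together determine $x$, and therefore $z$. By Lemma~\ref{lem-layer}, $W_u$ embeds in order $q^{20}\cdot q^{63}$. This proves \eqref{eq-claim} in the last case.
\end{proof}

\section{AONT attaining the upper bound}\label{sec-lower}

In this section we construct a transform that does not depend on the probabilities of the symbols, and then deduce Theorem~\ref{thm-main}(2).

Let $\Sigma$ be a set of $n\ge2$ symbols. A \emph{type class} $S\subseteq\Sigma^s$ consists of all words with a prescribed number $s_{\ell,a}$ of occurrences of each symbol $a$ in each $I_\ell$. Its largest frequency is $f(S)=\max_{\ell,a}s_{\ell,a}/|I_\ell|$. We write $S(x)$ for the type class of $x$.

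\begin{theorem}\label{thm-universal}
Fix $r$ and $\Sigma\subseteq\Gamma$ with $|\Sigma|=n\ge2$, and let $v\ge n^{2C_0}$ be a power of two. For all large $s$, there is an AONT on $\Gamma$ with the following property. For every fixed integer $k\ge2$ and fixed $\delta>0$, every prior on $\Sigma^s$ that is constant on each type class, and every $j$,
\[
H(X|Y_{-j})\ \ge\ H(X|Y_{-j},S(X))\ \ge\ \Pr\big[f(S(X))\le1/k-\delta\big]\log k-\negl .
\]
The error term depends only on $s,n,r,k$ and $\delta$.
\end{theorem}

Periodic priors and exchangeable priors are constant on type classes. For a periodic prior on $\Sigma$ with $p<1/k$, take $\delta=(1/k-p)/2$. Hoeffding's inequality then turns the bound into
\begin{align}\label{eq-periodic}
H(X|Y_{-j},S(X))\ge\log k-\negl.
\end{align}
So one sequence of AONTs is asymptotically optimal for all priors of period $r$ on $\Sigma$ for which $1/p$ is not an integer.

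\subsection{A packing lemma}

Let $S$ be a type class, $k\ge2$ and $N=\lfloor|S|/k^s\rfloor$. A \emph{$k$-packing} of $S$ is an injective map $x:D\to S$, where $D\subseteq[N]\times\mathbb Z_k^s$, such that $x(c,\kappa)$ and $x(c,\kappa')$ differ in every position whenever both are defined and $\kappa,\kappa'$ differ in exactly one position. The sets $\{c\}\times\mathbb Z_k^s$ are its \emph{cubes}.

\begin{lemma}\label{lem-pack}
Fix $n$, $r$, $k\ge2$ and $0<\delta<1/k$. Every type class $S$ with $f(S)\le1/k-\delta$ has a $k$-packing with $|D|\ge(1-\negl)|S|$.
\end{lemma}

The proof represents the symbols by arcs of a circle, as in systematic sampling~\cite{Madow}. The arcs are shorter than $1/k$, so a rotation by $1/k,\ldots,(k-1)/k$ changes every symbol. Small random perturbations then spread each cube over $S$.

\begin{proof}
The entropy of a distribution is at least its min-entropy. The standard estimate for the size of a type class~\cite[Chapter 11]{CT} therefore gives
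\begin{align}\label{eq-size}
k^s/|S|\le(s+1)^{nr}(1-k\delta)^s .
\end{align}

\emph{Step 1: from the circle to $S$.} Put $\gamma=\delta/5$ and identify $\Sigma$ with $[n]$. For $t\in[0,1)^s$, define $\Phi(t)\in S$ as follows. Order the positions $i\in I_\ell$ by increasing $t_i$, breaking ties by index. Give the symbol $1$ to the first $s_{\ell,1}$ positions, the symbol $2$ to the next $s_{\ell,2}$, and so on. Call $t$ \emph{regular} if, for all $\ell$ and $g$, its $g$th smallest entry on $I_\ell$ is within $\gamma$ of $g/|I_\ell|$.

Let $t$ be uniform. By Hoeffding's inequality and a union bound, $t$ is irregular with probability $\varepsilon_1=\negl$. By symmetry under permutations of each $I_\ell$, every $x\in S$ satisfies
\begin{align}\label{eq-uniform}
\Pr[\Phi(t)=x]=\frac1{|S|},\qquad \Pr[t\text{ is regular},\ \Phi(t)=x]=\frac{1-\varepsilon_1}{|S|}.
\end{align}
Two ranks that receive the same symbol differ by less than $f(S)|I_\ell|$. Hence, for regular $t$ and $t'$,
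\begin{align}\label{eq-close}
\Phi(t)_i=\Phi(t')_i\quad\Longrightarrow\quad|t_i-t'_i|\le f(S)+2\gamma\le1/k-3\gamma .
\end{align}
Here $|t_i-t_i'|$ is the ordinary distance between two numbers in $[0,1)$.

\emph{Step 2: a random cube.} Let $\omega$ consist of independent random vectors $\theta$, uniform on $[0,1)^s$, and $b_{j,a}$ for $j\in[s]$ and $a\in\mathbb Z_k$, each uniform on $[0,\gamma]^s$. For $\kappa\in\mathbb Z_k^s$ and $\zeta\in[0,\gamma]^s$, put
\[
t(\kappa,\zeta)=\theta+\frac{\kappa_1+\cdots+\kappa_s}{k}\,(1,\ldots,1)+\sum_{j=1}^sb_{j,\kappa_j}+\zeta\pmod 1 .
\]
With $\zeta$ uniform, define
\[
w_\omega(\kappa,x)=\Pr\nolimits_\zeta\big[t(\kappa,\zeta)\text{ is regular},\ \Phi(t(\kappa,\zeta))=x\big],\qquad
\Lambda_\omega(x)=\sum_\kappa w_\omega(\kappa,x).
\]
Suppose that $\kappa$ and $\kappa'$ differ in exactly one position. For all $\zeta,\zeta'$, every entry of $t(\kappa,\zeta)-t(\kappa',\zeta')$ is then at distance at least $1/k-2\gamma$ from the integers. By \eqref{eq-close},
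\begin{align}\label{eq-proper}
w_\omega(\kappa,x)>0\text{ and }w_\omega(\kappa',x')>0\quad\Longrightarrow\quad x_i\ne x_i'\text{ for all }i.
\end{align}
Since $\theta$ is uniform, \eqref{eq-uniform} gives $\mathbb E\Lambda_\omega(x)=(1-\varepsilon_1)k^s/|S|$.

\emph{Step 3: the second moment.} For any $\kappa,\kappa'$, possibly equal, let $t=t(\kappa,\zeta)$ and $t'=t(\kappa',\zeta')$, with $\omega,\zeta,\zeta'$ independent. Let $\pi(\kappa,\kappa')$ be the probability that $t,t'$ are regular and $\Phi(t)=\Phi(t')$. Then
\[
\sum_{x\in S}\mathbb E\Lambda_\omega(x)^2=\sum_{\kappa,\kappa'}\pi(\kappa,\kappa').
\]
The difference $\Delta=t'-t\pmod1$ does not involve $\theta$. So $t$ is uniform and independent of $\Delta$. Also, the pairs $(t_i,\Delta_i)$ are independent for different $i$. We bound $\pi(\kappa,\kappa')$ in two ways.

Write $\|\cdot\|$ for the distance to the nearest integer. Given $\Delta_i$ with $\|\Delta_i\|<1/2$, we have $|t_i-t_i'|>1/2$ with probability $\|\Delta_i\|$. As $\Delta_i$ contains the independent summand $\zeta_i'$, we have $\mathbb E\|\Delta_i\|\ge\gamma/4$. By \eqref{eq-close}, the event defining $\pi(\kappa,\kappa')$ requires $|t_i-t_i'|<1/2$ for all $i$. Therefore
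\begin{align}\label{eq-near}
\pi(\kappa,\kappa')\le(1-\gamma/4)^s\qquad\text{for all }\kappa,\kappa'.
\end{align}

Next, consider the sum modulo $1$ of $d\ge2$ independent variables uniform on $[0,\gamma]$. By its Fourier series, its density is at most
\[
1+2\sum_{g\ge1}\Big|\frac{\sin(\pi\gamma g)}{\pi\gamma g}\Big|^d,
\]
which tends to $1$ as $d\to\infty$. Fix $d$ so that this is at most $1+k\delta$. If $\kappa,\kappa'$ differ in at least $d$ positions, then $\Delta_i$ is such a sum plus an independent variable. Given $t$, the density of $t'$ is thus at most $(1+k\delta)^s$, and \eqref{eq-uniform} yields
\begin{align}\label{eq-far}
\pi(\kappa,\kappa')\le(1+k\delta)^s/|S|.
\end{align}
At most $(sk)^d$ words $\kappa'$ differ from $\kappa$ in fewer than $d$ positions. Combining \eqref{eq-size}, \eqref{eq-near} and \eqref{eq-far}, we obtain $\sum_x\mathbb E\Lambda_\omega(x)^2\le k^s\varepsilon_2$, where
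\[
\varepsilon_2=(sk)^d(1-\gamma/4)^s+(s+1)^{nr}(1-k^2\delta^2)^s=\negl .
\]

\emph{Step 4: matching.} Take independent copies $\omega_1,\ldots,\omega_N$ of $\omega$, and let $\Lambda=\sum_c\Lambda_{\omega_c}$. Each $\Lambda(x)$ has mean $\mu=(1-\varepsilon_1)Nk^s/|S|$, and $1-\negl\le\mu\le1$ by \eqref{eq-size}. Moreover,
\[
\sum_{x\in S}\mathrm{Var}\,\Lambda(x)\le Nk^s\varepsilon_2\le|S|\varepsilon_2 .
\]
By the Cauchy--Schwarz inequality, $\mathbb E\sum_x|\Lambda(x)-\mu|\le|S|\sqrt{\varepsilon_2}$. So we can fix $\omega_1,\ldots,\omega_N$ with
\begin{align}\label{eq-fractional}
\sum_{x\in S}\min\{1,\Lambda(x)\}\ge(\mu-\sqrt{\varepsilon_2})|S| .
\end{align}
Join $(c,\kappa)$ to $x\in S$ when $w_{\omega_c}(\kappa,x)>0$, and give this edge the weight $w_{\omega_c}(\kappa,x)/\max\{1,\Lambda(x)\}$. The weights at each vertex sum to at most $1$, and the total weight is the left side of \eqref{eq-fractional}. In a bipartite graph, the matching number equals the fractional matching number. Hence there is a matching with at least $(1-\negl)|S|$ edges. By \eqref{eq-proper}, it is a $k$-packing.
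\end{proof}

\subsection{Proof of Theorem~\ref{thm-universal}}

\begin{proof}[Proof of Theorem~\ref{thm-universal}]
A \emph{$j$-line} of a $k$-packing is a set of $k$ points $(c,\kappa)$ that differ only in $\kappa_j$. Let $D_j$ be the union of the $j$-lines contained in $D$. Define the \emph{value} of the packing to be
\[
\min_{j\in[s]}\frac{|D_j|}{|S|}\log k .
\]
Each point outside $D$ lies on just one $j$-line. So if $|D|\ge(1-\varepsilon)|S|$, then $|D_j|\ge|D|-(k-1)(Nk^s-|D|)\ge(1-k\varepsilon)|S|$.

For each type class $S$, choose a packing of the largest value $\mathrm{val}(S)$ among all $k$-packings with $2\le k\le n$, allowing $D$ to be empty. This choice involves neither the prior nor the numbers $k,\delta$ in the theorem. If $f(S)\le1/k-\delta$, then $k<n$, and Lemma~\ref{lem-pack} gives $\mathrm{val}(S)\ge\log k-\negl$.

The chosen packings have at most $n^s/2^s\le n^{s-1}$ cubes in total when $s$ is large. Give these cubes distinct names $\beta\in\mathbb Z_n^s$ with $\sum_j\beta_j=0$. Any two names differ in at least two positions. For each chosen packing and each $(c,\kappa)\in D$, form the row
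\[
x=x(c,\kappa),\qquad y=\big((\kappa_1,\beta_1),\ldots,(\kappa_s,\beta_s)\big),
\]
where $\beta$ is the name of the cube and $\kappa_j$ is read as an integer in $\{0,\ldots,n-1\}$.

These rows have distinct inputs and distinct outputs. If two outputs differ in exactly one position, then they come from the same cube, so their inputs differ everywhere. The rows therefore form a partial AONT with at most $n^2$ symbols in each column. By Theorem~\ref{thm-embed}, after renaming only the output symbols, it is contained in an AONT on $\Gamma$.

Given $S(X)=S$ and $Y_{-j}$, the input $X$ is uniform on the elements of $S$ consistent with $Y_{-j}$. If the packing chosen for $S$ is a $k'$-packing and $X$ lies in the image of $D_j$, there are at least $k'$ such elements. Consequently
\[
H(X|Y_{-j},S(X))\ge\sum_S\Pr[X\in S]\,\mathrm{val}(S),
\]
and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

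It remains to make the padding depend on $k$ instead of the size of the support.

\begin{proof}[Proof of Theorem~\ref{thm-main}(2) and \eqref{eq-capacity}]
Take $C=4C_0+1$. For each $\ell$, start with the partition of $\mathrm{supp}\,P_\ell$ into singletons, and merge two parts as long as their total probability is below $1/k$. At the end, each part has probability below $1/k$, and any two parts have total probability at least $1/k$. Considering the two lightest parts shows that there are at most $2k$ parts.

Write $\Gamma=\Gamma_1\times\Gamma_2$, where $|\Gamma_1|$ is the least power of two that is at least $(2k)^{2C_0}$. Then $|\Gamma_1|\le k^C$. So $|\Gamma_2|$ is a power of two with $|\Gamma_2|\ge m>k\ge2$, and in particular $|\Gamma_2|\ge4$. Fix $\Sigma\subseteq\Gamma_1$ of size $2k$. Rename the input symbols on each $I_\ell$ so that the first component of a symbol in $\mathrm{supp}\,P_\ell$ is an element of $\Sigma$ identifying its part. Thus $X=(X',X'')$, where $X'$ has a periodic prior on $\Sigma$ with all probabilities below $1/k$.

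Let $A'$ be the AONT on $\Gamma_1$ given by Theorem~\ref{thm-universal}, and let $A''$ be any AONT on $\Gamma_2$. For $x'\in\Gamma_1^s$, fix a permutation $\sigma_{x'}$ of the positions that preserves each $I_\ell$ and sorts $x'$ on it. Let $y'$ be the output of $A'$ on $x'$, and let $y''$ be the output of $A''$ on $\sigma_{x'}x''$. Permuting the input columns of $A''$ gives an AONT. So Lemma~\ref{lem-layer}(1) shows that $(x',x'')\mapsto(y',y'')$ is an AONT of order $v$.

Given $X'=x'$, the entries of $X''$ are independent. For $i\in I_\ell$, the distribution of $X_i''$ depends only on $\ell$ and $x_i'$. Hence the distribution of $\sigma_{x'}X''$ depends only on $S(x')$. It follows that $Y''$ and $X'$ are conditionally independent given $S(X')$. By \eqref{eq-periodic},
\[
H(X|Y_{-j})\ge H(X'|Y'_{-j},Y'',S(X'))=H(X'|Y'_{-j},S(X'))\ge\log k-\negl .
\]
This proves (2).

Finally, let $1/p$ not be an integer, and put $k=\lfloor1/p\rfloor$. If $k\ge2$, then \eqref{eq-capacity} follows from (1) and (2). If $k=1$, it follows from (1) and the existence of an AONT of order $v$.
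\end{proof}

\begin{example}
Let the inputs be independent with the common distribution $(0.4,0.35,0.25)$. For large $s$, Theorem~\ref{thm-gu} places the equivocation between $0$ and about $1.559$ bits. By Theorem~\ref{thm-linear}, it tends to $0$ for all AONTs of order $3$, and for linear AONTs of any fixed order. By Theorem~\ref{thm-main}, the optimum tends to exactly $1$ bit when the order is a fixed, sufficiently large power of two.
\end{example}

\section{Conclusion}\label{sec-conclusion}

We have answered Problem~\ref{prob} for periodic priors with sufficiently padded binary blocks and non-integer $1/p$. The best combinatorial AONT retains $\log\lfloor1/p\rfloor$ bits in the limit. A linear one retains nothing as soon as one of the distributions has a unique most likely symbol.

Several questions remain. When $1/p\ge2$ is an integer, our bounds leave a gap between $\log(1/p-1)$ and $\log(1/p)$. The constant $C$ is large, and the proof gives no efficient algorithm for the transform. Finally, the construction needs symbols of probability zero. We do not know whether a combinatorial AONT of fixed order can retain positive equivocation, as $s\to\infty$, for a generic prior of full support with $p<1/2$.

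\end{document}
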